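\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{The multiplicative algorithm for A-optimal subsampling probabilities can take exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under measurement constraints, the estimator computed from an optimal subsample improves when its inverse probability weights are dropped. The sampling probabilities behind this result are the first step of the multiplicative algorithm of optimal design, and repeating the step is the natural way to make them optimal for the unweighted estimator. For the A-criterion this iteration is known to converge. We prove that it has no polynomial worst-case rate. In every dimension $p\ge2$ there is a pool of polynomial size, with identity second moment matrix, on which the algorithm started from uniform sampling has efficiency below a prescribed inverse power of $p$ for $2^{p-1}$ iterations. The result holds for every Kiefer criterion of order $q>0$, for all exponents bounded away from zero and one, and for all perturbations of the pool below an inverse polynomial size. Since logarithmically many iterations suffice for constant efficiency when $-1<q\le0$, D-optimality is the exact boundary. The construction also gives an exponential lower bound for unsmoothed iteratively reweighted least squares. Finally, a scheme that never lowers a weight reaches efficiency $1-\varepsilon$ for every linear criterion in $p^{1/3}/\varepsilon$ passes over the pool, up to logarithmic factors.

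{\it keywords}: Generalized Linear Models; Iteration Complexity; Multiplicative Algorithm; Optimal Design

{\it MSC2020}: Primary 62K05; secondary 62D05, 90C25
\end{abstract}

\section{INTRODUCTION}

When covariates are recorded for a large pool of units and responses are costly, a subsample has to be chosen from the covariates alone. For generalized linear models (GLMs), Zhang, Ning and Ruppert (2021) derived the sampling probabilities that are optimal for the inverse probability weighted estimator. Wang, Wang and Xiong (2022) kept these probabilities and removed the weights. They proved that the asymptotic variance decreases when the subsample is a vanishing fraction of the pool. Their probabilities, however, are still tuned to the estimator that was abandoned. This leaves open how to reach probabilities that are optimal for the unweighted estimator, and at what cost.

Their variance inequality suggests an answer. It remains valid when uniform sampling is replaced by any current design, so the construction can be repeated. Each repetition costs one pass over the pool and never increases the criterion. The resulting iteration is the multiplicative algorithm for A- and L-optimal designs. The question is therefore how many iterations this classical algorithm needs.

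In this paper, we show that the number can be exponential in the dimension $p$, even if only a very low efficiency is required (Theorem~\ref{th:lower}). The pool has polynomial size and is whitened, and the slowdown persists under all sufficiently small inverse polynomial perturbations. The theorem covers every Kiefer criterion of order $q>0$, with a uniform start and exponents bounded away from zero and one. Combined with a known upper bound, it determines which members of Kiefer's family have a polynomial rate (Corollary~\ref{co:dichotomy}). We then show that, for linear criteria, the obstruction belongs to the algorithm and not to the design problem (Theorem~\ref{th:upper}). We first review the related work.

Optimal subsampling for weighted estimators was developed by Wang, Zhu and Ma (2018) and Ai et al.\ (2021). Kolossov, Montanari and Tandon (2023) showed that such schemes can be far from optimal. The multiplicative algorithm goes back to Fellman (1974), Titterington (1976), Silvey, Titterington and Torsney (1978) and Torsney (1983). Yu (2010) proved monotone convergence for a class of criteria that includes A-optimality with an exponent in $(0,1)$. Global rates came later. Cohen et al.\ (2019) obtained the rate $O(t^{-1}\log n)$ after $t$ iterations for D-optimality on $n$ points. Zhao (2022) treated objectives with log-convex gradients, and Chu and Li (2026) recovered the D-optimal rate in a mirror descent framework. We know of no earlier polynomial upper bound or superpolynomial lower bound for the A-criterion. Other algorithms, such as those of Ahipa\c{s}ao\u{g}lu (2015) and Yang et al.\ (2026), are not affected by our lower bound.

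For a single contrast, the iteration is the algorithm of Lawson (1961), or equivalently iteratively reweighted least squares (IRLS) for $\ell_1$ minimization. The closest earlier negative result is due to Straszak and Vishnoi (2016). They gave a network on which IRLS fails to converge, because a needed edge receives exactly zero current. Such a cancellation is unstable under perturbation, and it cannot occur for the A-criterion, where all weights stay positive. We also use a network, but the delay comes from a chain of stages, each lasting a multiple of the time spent on all earlier ones. Compounding delays of this kind appear in the lower bound of Li et al.\ (2023) for softmax policy gradient methods. Our upper bound adapts the update of Ene and Vladu (2019) and the width reduction of Christiano et al.\ (2011). Starting from a D-optimal design to replace $n$ by $p$ follows Jambulapati, Liu and Sidford (2022).

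Section~\ref{sec:setup} sets up the problem and derives the iteration. Section~\ref{sec:theory} states the lower and upper bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplemental Material.

\section{BACKGROUND AND MODEL SETUP}\label{sec:setup}

Suppose that the density of $Y$ given $X\in\R^p$ is proportional to $\exp\{yX^T\beta_0-b(X^T\beta_0)\}$, and that the covariates $X_1,\ldots,X_n$ are observed. Put $x_i=\{b''(X_i^T\beta_0)\}^{1/2}X_i$. We treat these vectors as given; in practice a pilot estimate replaces $\beta_0$. We call $x_1,\ldots,x_n$ the pool, and assume that $n\ge2$ and that the vectors are nonzero and span $\R^p$. For nonnegative weights $w$, let
\[
M(w)=\sum_{i=1}^n w_ix_ix_i^T,\qquad |w|=\sum_{i=1}^nw_i,\qquad \Phi=\frac1n\sum_{i=1}^nx_ix_i^T .
\]
A design is a vector $\pi$ of sampling probabilities for which $M(\pi)$ is nonsingular.

If $r$ units are drawn according to $\pi$ and repeated draws are negligible, the asymptotic variance of the unweighted estimator is $M(\pi)^{-1}/r$. This is the regime $r/n\to0$ of Wang, Wang and Xiong (2022), and we use it throughout. Replicating every unit equally often leaves the iteration below unchanged, so our examples are compatible with this regime.

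For a nonzero matrix $L$ with at most $p$ rows, the linear criterion and its sensitivities are
\begin{equation}\label{eq:L}
V_L(w)=\tr\{LM(w)^{-1}L^T\},\qquad d_i(w)=\|LM(w)^{-1}x_i\|^2 .
\end{equation}
They satisfy $\sum_iw_id_i(w)=V_L(w)$. The following form of the Gauss--Markov inequality is standard.

\begin{lemma}\label{lm:GM}
If $M(w)$ and $M(w')$ are nonsingular, then $V_L(w')\le\sum_iw_i^2d_i(w)/w_i'$, where $0/0=0$.
\end{lemma}

Take $\pi_i^+\propto\pi_i\,d_i(\pi)^{1/2}$, and suppose that $M(\pi^+)$ is nonsingular. Lemma~\ref{lm:GM} and Jensen's inequality give
\begin{equation}\label{eq:chain}
V_L(\pi^+)\le\Big\{\sum_{i=1}^n\pi_i\,d_i(\pi)^{1/2}\Big\}^2\le V_L(\pi).
\end{equation}
When $\pi$ is uniform, $\pi_i^+\propto\|L\Phi^{-1}x_i\|$ are the probabilities used by Wang, Wang and Xiong (2022). The middle term of \eqref{eq:chain} is then the criterion value of the weighted estimator, and the first inequality is the trace form of the first inequality in their Theorem~2. Their procedure is thus one step of a descent method.

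We also consider the criteria of Kiefer (1974). For $q>-1$, let
\begin{equation}\label{eq:q}
V_q(w)=\big[p^{-1}\tr\{M(w)^{-q}\}\big]^{1/q},\qquad d_i(w)=x_i^TM(w)^{-q-1}x_i ,
\end{equation}
with $V_0(w)=\det\{M(w)\}^{-1/p}$. The orders $q=0$ and $q=1$ give D- and A-optimality. For any of these criteria $V$, the efficiency of a design $\pi$ is $\inf_{\pi'}V(\pi')/V(\pi)$.

\section{ITERATION COMPLEXITY OF REWEIGHTING}\label{sec:theory}

\subsection{Notation and main algorithm}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\succeq$ for the Loewner ordering. The coordinate vectors are $e_1,\ldots,e_p$. We put $e_0=0$ and $c=e_1+\cdots+e_p$. A pass is one evaluation of $M(w)$ and of all the sensitivities, which takes $O(np^2+p^3)$ arithmetic operations for a linear criterion.

\begin{algorithm}[H]
\caption{The multiplicative algorithm}\label{alg:mult}
\begin{algorithmic}[1]
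\STATE Set $\pi_i^0=1/n$ for all $i$.
\STATE For $t=0,1,\ldots$, compute the sensitivities in \eqref{eq:L} or \eqref{eq:q}, and set
\[
\pi_i^{t+1}=\frac{\pi_i^t\,f_t\{d_i(\pi^t)\}}{\sum_{j=1}^n\pi_j^t\,f_t\{d_j(\pi^t)\}} .
\]
\end{algorithmic}
\end{algorithm}

The usual choice is $f_t(y)=y^\lambda$, and \eqref{eq:chain} corresponds to $\lambda=1/2$. Our lower bound allows more freedom.

\begin{assumption}\label{A1}
For some $\ell\in(0,1/2]$, every $f_t$ vanishes at zero, is positive on $(0,\infty)$, and satisfies
\[
a^{\ell}\le f_t(ay)/f_t(y)\le a^{1-\ell}\qquad\text{for all }y>0\text{ and }a\ge1 .
\]
\end{assumption}

Assumption~\ref{A1} covers every fixed exponent in $(0,1)$. The functions may be chosen with full knowledge of the pool, so it also covers an exact line search over exponents in $[\ell,1-\ell]$.

\subsection{An exponential lower bound}

The hard pool is built from an electrical network on the vertices $0,1,\ldots,p$. For $1\le j\le p$, \emph{spoke} $j$ joins $j$ to $0$ and has conductance $u_j\ge0$. \emph{Link} $j$ joins $j$ to $j-1$ and has conductance $k_j\ge0$. A unit current enters at each vertex $j\ge1$ and leaves at $0$. The potentials are $\nu_0=0$ and $\nu=G^{-1}c$, where
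\begin{equation}\label{eq:G}
G=\sum_{j=1}^pu_je_je_j^T+\sum_{j=1}^pk_j(e_j-e_{j-1})(e_j-e_{j-1})^T .
\end{equation}
Given integers $p,B\ge2$, a number $\alpha\ge p$ and $\ell\in(0,1/2]$, define
\begin{equation}\label{eq:const}
Z=(8p^4\alpha^2)^{1/(2\ell)},\qquad R=2(28\alpha Z/\ell)^2,\qquad \xi=R^{-B/\ell},\qquad \delta=\xi/Z .
\end{equation}
A state $(u,k)$ is \emph{regular} if $G$ is nonsingular and all conductances and potentials are at most $Z$. An \emph{admissible step} makes the replacements
\begin{equation}\label{eq:step}
u_j\leftarrow u_j(\nu_j^2+\eta)^{\lambda},\qquad k_j\leftarrow k_j\{\alpha^2(\nu_j-\nu_{j-1})^2+\eta\}^{\lambda}.
\end{equation}
Here each edge may have its own exponent $\lambda\in[\ell,1-\ell]$ and its own error $|\eta|\le\xi/2$, provided that the base of the power is nonnegative.

\begin{lemma}\label{lm:network}
(a) An admissible step takes a regular state to a regular state.

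(b) Suppose that $|\log u_j|\le\xi$ and $k_j\le\delta$ for all $j$ at time $0$. Then this state is regular. Along any sequence of admissible steps, $k_p\le\delta$ and $u_p\ge1/2$ at all times $t<B^{p-1}$.
\end{lemma}

The links will correspond to very informative units and the spokes to ordinary ones. As long as the links near a vertex are weak, its potential is close to one. A link in such a region sees almost no potential drop, so the algorithm treats it as useless and shrinks it geometrically. Link $j+1$ can recover only after link $j$ has become strong. By then it has been shrinking since the start, and its recovery takes $B$ times as long as everything that came before.

We can now state the main result.

\begin{theorem}\label{th:lower}
Let $q>0$, $K\ge1$ and $\ell\in(0,1/2]$. There is a constant $C=C(q,K,\ell)$ such that, for all integers $p,B\ge2$, there is a pool $x_1,\ldots,x_n\in\R^p$ with
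\[
n\le p^{CB},\qquad \Phi=I,
\]
and the following property. Run Algorithm~\ref{alg:mult} for the criterion $V_q$, under Assumption~\ref{A1} with this $\ell$, on any pool $x_1',\ldots,x_n'$ with $\max_i\|x_i'-x_i\|\le p^{-CB}$. Then every design in the convex hull of
\[
\pi^0,\pi^1,\ldots,\pi^{B^{p-1}}
\]
has efficiency at most $p^{-K}$ on that pool.
\end{theorem}

With $B=2$, the pool has polynomial size and the algorithm makes no useful progress for $2^{p-1}$ iterations. Letting $B$ grow also rules out every iteration bound of the form $F(p)(\log n)^{C'}$ with $C'$ independent of $p$, whatever the function $F$. Averaging the iterates does not help.

\begin{remark}
Since $\Phi=I$ on the unperturbed pool, the choices $L=I$, $L=\Phi^{1/2}$ and $L=\Phi$ coincide there. The case $q=1$ therefore covers both criteria used by Wang, Wang and Xiong (2022), as well as the prediction criterion. The pool arises in linear regression, and in logistic regression at $\beta_0=0$. To include an intercept, replace each $x_i$ by the two vectors $(1,x_i^T)^T$ and $(1,-x_i^T)^T$, and let $L$ select the slopes. By symmetry the iteration is unchanged.
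\end{remark}

\begin{remark}
The hard pools form a set with nonempty interior. For $B=2$, their entries can be rounded to $O(\log p)$ bits. Independent Gaussian noise of a sufficiently small inverse polynomial size also preserves the conclusion, with probability tending to one as $p\to\infty$. Thus the smoothed complexity is superpolynomial too, in contrast with the simplex method (Spielman and Teng, 2004).
\end{remark}

The same network applies to $\ell_1$ minimization. For the problem $\min\{\|z\|_1:\sum_iz_ia_i=c\}$, IRLS lets $z^t$ minimize $\sum_iz_i^2/w_i^t$ under the constraint, and then sets $w_i^{t+1}=|z_i^t|$.

\begin{corollary}\label{co:irls}
For every $K\ge1$ there is a constant $C$ such that, for all integers $p,B\ge2$, there are $n\le p^{CB}$ vectors $a_i\in\R^p$ with the following property. After any perturbation of these vectors of size at most $p^{-CB}$, IRLS started from equal weights has $\|z^t\|_1$ at least $p^{K/2}$ times the minimum, for all $t\le B^{p-1}-2$.
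\end{corollary}

\subsection{Comparison across criteria}

On the other side of D-optimality the algorithm is fast. The next lemma is not new; it follows from the log-convexity argument of Cohen et al.\ (2019) and Zhao (2022). We include a proof for completeness.

\begin{lemma}\label{lm:D}
Let $-1<q\le0$ and $f_t(y)=y^\lambda$ with $0<\lambda\le1$. For $t\geq1$, the average $\bar\pi=t^{-1}\sum_{s<t}\pi^s$ satisfies
\[
\max_i\frac{d_i(\bar\pi)}{\tr\{M(\bar\pi)^{-q}\}}\le n^{1/(\lambda t)},
\]
and its efficiency is at least $n^{-1/(\lambda t)}$.
\end{lemma}

Theorem~\ref{th:lower} and Lemma~\ref{lm:D} immediately give a complete classification.

\begin{corollary}\label{co:dichotomy}
Fix $q>-1$ and $\lambda\in(0,1)$, and take $f_t(y)=y^\lambda$. Let $T$ be the first time at which the convex hull of the iterates contains a design with efficiency at least $1/2$. If $q\le0$, then $T\le\lceil\lambda^{-1}\log_2n\rceil$ on every pool. If $q>0$, then $T$ is not bounded by any polynomial in $n$ and $p$, even on pools with $\Phi=I$.
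\end{corollary}

\subsection{Efficiency of a scheme that never lowers a weight}

The delay in Theorem~\ref{th:lower} is caused by shrinking weights that are needed later. This suggests working with unnormalized weights that only increase. For a linear criterion, put
\[
\psi(w)=1/V_L(w),\qquad g_i(w)=\psi(w)^2d_i(w).
\]
Algorithm~\ref{alg:mono} searches for the largest attainable value of $\psi$ over designs.

\begin{algorithm}[H]
\caption{Reweighting with nondecreasing weights}\label{alg:mono}
\begin{algorithmic}[1]
\STATE Compute $\bar\pi$ of Lemma~\ref{lm:D} with $q=0$, $\lambda=1$ and $t=\lceil\log_2n\rceil$. Set $w_i^0=\bar\pi_i+1/n$, $\hat\pi=w^0/2$, $\tau_-=\psi(w^0)/2$ and $\tau_+=2p\,\psi(w^0)$. Put $h=2p^{1/3}$ and $T_0=1+\lceil p^{1/3}\varepsilon^{-1}\{2+\log(2n/\varepsilon)\}\rceil$.
\STATE Set $\tau=(\tau_-\tau_+)^{1/2}$ and $w=w^0$. Make the following update until $\psi(w)\ge(1-\varepsilon)\tau|w|$, but at most $T_0$ times.

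\quad (V) If $\max_ig_i(w)>h^2\tau$, add $1/(2p)$ to the weight of one maximizer.

\quad (M) Otherwise, multiply every $w_i$ by $\max\{1,g_i(w)/\tau\}$.
\STATE If $\psi(w)\ge(1-\varepsilon)\tau|w|$, set $\hat\pi=w/|w|$ and $\tau_-=\tau$. Otherwise set $\tau_+=\tau$.
\STATE If $\tau_+\le(1+\varepsilon)\tau_-$, return $\hat\pi$. Otherwise go to step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every pool, every linear criterion and every $\varepsilon\in(0,1/4)$, Algorithm~\ref{alg:mono} returns a design with efficiency at least $1-4\varepsilon$. The number of passes is
\[
O\Big(\frac{p^{1/3}}{\varepsilon}\,\log\frac n\varepsilon\,\log\frac{\log(4p)}{\varepsilon}\Big),
\]
where the implied constant is absolute.
\end{theorem}

Each pass involves the same computations as the probabilities of Wang, Wang and Xiong (2022). The bound does not depend on $L$ or on the conditioning of the pool.

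\section{CONCLUSION}\label{sec:conclusion}

The variance reduction obtained by dropping the weights can be repeated, and the repetition is the multiplicative algorithm. We showed that this algorithm can need exponentially many iterations for A-optimality and for every other Kiefer criterion of positive order. For linear criteria, nearly optimal probabilities for the unweighted estimator can nevertheless be computed in few passes, by a scheme that never lowers a weight.

The lower bound is a worst-case statement, and we did not optimize its constant $C$. It says nothing about typical pools. It does not cover updates with an additive shift or a floor on the weights, or exponents that tend to zero or one. It would be useful to identify conditions on the covariate distribution under which Algorithm~\ref{alg:mult} is fast. It would also be useful to extend Theorem~\ref{th:upper} to the constraints $\pi_i\le1/r$, which matter when the subsample is a fixed fraction of the pool.

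\clearpage
\appendix
\begin{center}
\LARGE Supplemental Material
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs and technical details}

Section~\ref{sec:plower} contains the proofs of the lower bounds, and Section~\ref{sec:pupper} contains the proofs of the efficiency guarantees.

\subsection{Proofs of the lower bounds}\label{sec:plower}

We begin with a continuity bound. For $M$ positive definite, $Q$ positive semidefinite and $q>0$, define
\[
H(M,Q)=M^{-1/2}QM^{-1/2},\qquad \mathcal D(M,Q)=M^{-1/2}H(M,Q)^qM^{-1/2}.
\]

\begin{lemma}\label{lm:cont}
There are $\theta,C_q>0$, depending only on $q$, with the following property. Let $\Lambda\ge2$ and $M,M'\succeq\Lambda^{-1}I$. Let the positive semidefinite matrices $Q,Q'$ and the vectors $a,a'$ have norms at most $\Lambda$. If $\|M-M'\|$, $\|Q-Q'\|$ and $\|a-a'\|$ are at most $s\le1$, then
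\[
|a^T\mathcal D(M,Q)a-a'^T\mathcal D(M',Q')a'|\le\Lambda^{C_q}s^\theta .
\]
\end{lemma}

\begin{proof}
For positive semidefinite $A_1,A_2$ and $0<v\le1$, we have $\|A_1^v-A_2^v\|\le\|A_1-A_2\|^v$ (Bhatia, 1997, Theorem X.1.1). Since $\|M^{-1}-M'^{-1}\|\le\Lambda^2s$, this gives $\|M^{-1/2}-M'^{-1/2}\|\le\Lambda s^{1/2}$. The two matrices $H$ therefore have norms at most $\Lambda^2$ and differ by at most $3\Lambda^3s^{1/2}$. Write $H^q=(H^v)^{\lceil q\rceil}$ with $v=q/\lceil q\rceil$, and apply the inequality again. Replacing the factors of the product one at a time gives the claim with $\theta=v/2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lm:network}}

We use two facts about any state with $G$ nonsingular. First, $G^{-1}$ has nonnegative entries, so the potentials are nonnegative. Second, the net current leaving a set $S\subseteq\{1,\ldots,p\}$ is $|S|$. Apply this to a set $S=\{j:\nu_j\ge y\}$ with $y>0$. Every edge leaving $S$ carries its current outward, so no edge carries a current larger than $p$.

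\begin{proof}[\textbf{Proof of part (a)}]
Consider an edge of a regular state, with conductance $\kappa\le Z$, absolute potential drop $\Delta\le Z$ and current $J=\kappa\Delta\le p$. Let $\kappa^+$ be its new conductance. Put $\gamma=2\lambda$, so that $|1-\gamma|\le1-2\ell$. When $J>0$,
\begin{equation}\label{eq:two}
\kappa\Delta^\gamma=\kappa^{1-\gamma}J^\gamma=J\Delta^{\gamma-1}.
\end{equation}

We first bound the new conductances. If $\kappa=0$, or if the base in \eqref{eq:step} is at most one, then $\kappa^+\le\kappa\le Z$. Otherwise the base is at most $2\alpha^2\Delta^2$, so $\kappa^+\le2\alpha^2\kappa\Delta^\gamma$. Use the middle expression in \eqref{eq:two} for $\gamma\le1$ and the last one for $\gamma>1$. In both cases,
\[
\kappa^+\le2\alpha^2pZ^{1-2\ell}\le Z .
\]

We next bound the new potentials. Call an edge heavy if $J\ge1/(2p)$. There are $2p$ edges, and a net current of at least one leaves every nonempty $S\subseteq\{1,\ldots,p\}$. Hence some heavy edge leaves every such set, and the heavy edges connect all vertices to $0$.

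On a heavy edge, $\Delta\ge1/(2pZ)$, so $\Delta^2\ge1/R\ge\xi$. The base in \eqref{eq:step} is then at least $\Delta^2/2$, and $\kappa^+\ge\kappa\Delta^\gamma/2$. Now use the last expression in \eqref{eq:two} for $\gamma\le1$ and the middle one for $\gamma>1$. This gives
\[
\kappa^+\ge(8p^2)^{-1}Z^{-(1-2\ell)} .
\]
The new network is therefore connected, and its matrix $G$ is nonsingular. Its currents are at most $p$, so the new drop on each of these edges is at most $8p^3Z^{1-2\ell}$. Every vertex is joined to $0$ by at most $p$ such edges. Every new potential is thus at most $8p^4Z^{1-2\ell}\le Z$.
\end{proof}

\begin{proof}[\textbf{Proof of part (b)}]
At time $0$ all $u_j$ are positive, and $u_j\nu_j\le1$ at a vertex of largest potential. All conductances and potentials are thus at most $2$, and the state is regular. By part (a), every later state is regular. In particular, one step multiplies a link by at most $\alpha^2Z^2+1\le R$.

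Let $T_j$ be the first time at which some link with index at least $j$ has conductance larger than $\delta$, with $T_j=\infty$ if there is no such time. Then $T_1\ge1$. We claim that, for $i\ge j$ and $t<T_j$,
\begin{equation}\label{eq:quiet}
|\log u_i(t)|\le5\xi/\ell,\qquad|\nu_i(t)-1|\le14\xi/\ell .
\end{equation}

At such a time, the links that meet vertex $i$ have conductance at most $\delta$. The current balance at $i$ gives $|u_i\nu_i-1|\le2\delta Z=2\xi$, and hence $|\log(u_i\nu_i)|\le4\xi$. Suppose that the first bound in \eqref{eq:quiet} holds at time $t$, as it does at time $0$. Then $|\log\nu_i|\le7\xi/\ell\le1/4$. This gives the second bound, and also $\nu_i^2\ge1/2$. By \eqref{eq:step},
\[
\log u_i(t+1)=(1-2\lambda)\log u_i+2\lambda\log(u_i\nu_i)+\lambda\log(1+\eta/\nu_i^2).
\]
The absolute value of the right side is at most $(1-2\ell)5\xi/\ell+8\xi+2\xi=5\xi/\ell$. This proves \eqref{eq:quiet} by induction.

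Now let $i\ge j+1$ and $t<T_j$. Both endpoints of link $i$ satisfy \eqref{eq:quiet}. The base of its multiplier is therefore at most
\[
\alpha^2(28\xi/\ell)^2+\xi/2\le R\xi^2/2+\xi/2\le\xi ,
\]
and the multiplier is at most $\xi^\ell=R^{-B}$. If $T_j$ is finite, it follows that $k_i(T_j)\le\delta R^{-BT_j}$. Since a link grows by a factor of at most $R$ in one step, $k_i(t)\le\delta$ for all $t\le(B+1)T_j$.

Thus $T_{j+1}\ge BT_j$, which also holds when $T_j=\infty$. We conclude that $T_p\ge B^{p-1}$. The bound on $u_p$ follows from \eqref{eq:quiet} with $i=j=p$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:lower}}

\begin{proof}
Below, $C$ denotes constants that depend only on $q$, $K$ and $\ell$.

\medskip\noindent\emph{Step 1: the pool.}
Take $\alpha^2=8p^{K+4+1/q}$, define $Z,R,\xi,\delta$ by \eqref{eq:const}, and put $N=\lceil20\alpha^4/\delta\rceil$. Choose, in this order, three positive integer powers $\omega,\zeta,\sigma$ of $1/p$ such that
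\begin{gather}
\omega\le1/(2Z),\qquad(5pZ)^{|1-q|}(2Z)^{C_q}(2\omega)^\theta\le\xi/2,\label{eq:omega}\\
\zeta pZ\le1/2,\qquad4p\,\omega^{-1}(4\zeta^2)^\ell\le\omega/2,\label{eq:zeta}\\
\sigma\le\min(\zeta,\omega),\qquad8p\alpha Z\sigma\le\omega/2.\label{eq:sigma}
\end{gather}
Step 2 adds one more requirement on $\sigma$. Each requirement asks a number to be smaller than a fixed power of quantities chosen earlier. All three numbers can therefore be taken to be at least $p^{-CB}$.

Let $a_1,\ldots,a_n$ consist of
\begin{itemize}
\item $N$ copies of each spoke vector $e_j$, for $1\le j\le p$;
\item one copy of each link vector $\alpha(e_j-e_{j-1})$, for $1\le j\le p$;
\item $N/(\omega\zeta^2)$ copies of $\zeta c$, which we call the bulk.
\end{itemize}
Then $n\le p^{CB}$. Let $P=\sum_j(e_j-e_{j-1})(e_j-e_{j-1})^T$. We have $\|P\|\le4$ and $\|P^{-1}\|\le\tr(P^{-1})=p(p+1)/2\le p^2$. Define
\[
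M_0=\frac1N\sum_ia_ia_i^T=I+\frac{\alpha^2}NP+\frac1\omega cc^T,\qquad Q=\omega M_0 .
\]
Then $\|Q-cc^T\|\le2\omega$, $\|Q\|\le2p$ and $Q_{pp}\ge1$. The pool of the theorem is
\[
x_i=\Sigma^{-1/2}a_i,\qquad\Sigma=\frac1n\sum_ia_ia_i^T .
\]
It has $\Phi=I$, and $\Sigma$ is a positive multiple of $Q$.

Let $\|x_i'-x_i\|\le\sigma/(2\alpha)$ for all $i$, and put $a_i'=\Sigma^{1/2}x_i'$. Since $\|\Sigma\|\le2\alpha^2$,
\begin{equation}\label{eq:pert}
\|a_i'-a_i\|\le\sigma,\qquad\|a_i'\|\le2\alpha,\qquad\|a_i'a_i'^T-a_ia_i^T\|\le4\alpha\sigma .
\end{equation}
For weights $w$, write $A=A(w)=\sum_iw_ia_i'a_i'^T$. The information matrix of the perturbed pool is $M=\Sigma^{-1/2}A\Sigma^{-1/2}$. The matrix $O=M^{-1/2}\Sigma^{-1/2}A^{1/2}$ is orthogonal, and
\[
M^{-1/2}x_i'=OA^{-1/2}a_i',\qquad O^TM^{-1}O=H(A,\Sigma).
\]
Hence, up to positive factors that depend on neither $i$ nor $w$,
\begin{equation}\label{eq:coord}
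d_i(w)\propto a_i'^T\mathcal D(A,Q)a_i',\qquad V_q(w)\propto\big[p^{-1}\tr\{H(A,Q)^q\}\big]^{1/q}.
\end{equation}

We follow unnormalized weights $w^t\propto\pi^t$, starting from $w_i^0=1/N$. Rescaling the weights rescales all sensitivities by a common factor, and a common factor in the multipliers does not affect $\pi^{t+1}$. So at each time we may choose any numbers $y_i$ proportional to $d_i(w^t)$ and write $w_i^{t+1}=w_i^tF_t(y_i)$. Here $F_t(y)=f_t(sy)/f_t(s)$ for a suitable $s>0$. By Assumption~\ref{A1}, $F_t$ is continuous and increasing, and $F_t(y)=y^\lambda$ for some $\lambda\in[\ell,1-\ell]$ that may depend on $y$.

Let $u_j$ be the total weight of the copies of spoke $j$. Let $k_j$ be $\alpha^2$ times the weight of link $j$. Let $\mu$ be $\zeta^2$ times the total weight of the bulk. Initially $u_j=1$, $k_j=\alpha^2/N$ and $\mu=1/\omega$.

\medskip\noindent\emph{Step 2: the first iteration removes the bulk.}
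We have $\mathcal D(M_0,Q)=\omega^qM_0^{-1}$ and $M_0\succeq I$. By \eqref{eq:pert}, $\|A(w^0)-M_0\|\le4\alpha\sigma n/N$. Lemma~\ref{lm:cont} with $\Lambda=2Z$ therefore allows us to choose $\sigma\ge p^{-CB}$ so small that, for all $i$,
\[
\big|\omega^{-q}a_i'^T\mathcal D\{A(w^0),Q\}a_i'-a_i^TM_0^{-1}a_i\big|\le\min(\zeta^2,1/N).
\]
The matrix $M_0^{-1}$ is within $4\alpha^2/N$ of $(I+cc^T/\omega)^{-1}=I-cc^T/(p+\omega)$. Put $h_0=1-1/(p+\omega)$, which lies in $[1/2,1]$. Then $a_i^TM_0^{-1}a_i$ is within $4\alpha^2/N$ of $h_0$ for a spoke. It is at most $2\alpha^2$ for a link, and at most $\omega\zeta^2$ for the bulk.

Take $y_i=h_0^{-1}\omega^{-q}a_i'^T\mathcal D\{A(w^0),Q\}a_i'$. Then $|y_i-1|\le10\alpha^2/N$ for spokes, $y_i\le5\alpha^2$ for links, and $y_i\le4\zeta^2$ for the bulk. After one iteration, the choice of $N$ and \eqref{eq:zeta} give
\begin{equation}\label{eq:time1}
|\log u_j|\le20\alpha^2/N\le\xi,\qquad k_j\le5\alpha^4/N\le\delta,\qquad4p\mu\le\omega/2 .
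\end{equation}
The state $(u,k)$ at time $1$ thus satisfies the hypothesis of Lemma~\ref{lm:network}(b).

\medskip\noindent\emph{Step 3: every later iteration is an admissible step.}
Suppose that the current state is regular and that $4p\mu\le\omega/2$. Let $G$ be the matrix \eqref{eq:G}. The matrix $G^{-1}$ is symmetric and nonnegative, with row sums $\nu_j\le Z$. Hence $Z^{-1}I\preceq G\preceq5ZI$, and $E=c^TG^{-1}c$ lies in $[1/(5Z),pZ]$.

The spokes and links have total weight at most $2pZ$, and each perturbed bulk vector has norm at most $2\zeta p^{1/2}$. By \eqref{eq:sigma} and \eqref{eq:pert},
\[
\|A-G\|\le8p\alpha Z\sigma+4p\mu\le\omega ,
\]
so $A\succeq(2Z)^{-1}I$. The matrix $H(G,cc^T)$ has rank one, with nonzero eigenvalue $E$. Therefore
\[
\mathcal D(G,cc^T)=E^{q-1}\nu\nu^T .
\]
Take $y_i=E^{1-q}a_i'^T\mathcal D(A,Q)a_i'$. Lemma~\ref{lm:cont}, with $\Lambda=2Z$ and $s=2\omega$, and \eqref{eq:omega} give
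\[
|y_i-(a_i^T\nu)^2|\le\xi/2\qquad\text{for all }i .
\]

For a link, this is the update \eqref{eq:step}. For spoke $j$, the multiplier of $u_j$ is a weighted average of the values $F_t(y_i)$ over its copies. By continuity it equals $F_t(y)$ for some $y\ge0$ with $|y-\nu_j^2|\le\xi/2$, which again has the form \eqref{eq:step}. For the bulk, $y_i\le(\zeta pZ)^2+\xi/2\le1$, so $\mu$ does not increase.

The iteration is therefore an admissible step. By Lemma~\ref{lm:network}(a), the new state again satisfies the two conditions assumed at the start of this step. Induction from \eqref{eq:time1} and Lemma~\ref{lm:network}(b) now give
\begin{equation}\label{eq:stuck}
k_p\le\delta\quad\text{and}\quad u_p\ge1/2\qquad\text{at times }1,\ldots,B^{p-1}.
\end{equation}
These two inequalities also hold at time $0$.

\medskip\noindent\emph{Step 4: the efficiency.}
By \eqref{eq:stuck}, each of $\pi^0,\ldots,\pi^{B^{p-1}}$ gives link $p$ a probability of at most $2\delta/\alpha^2$. The same holds for every $\pi$ in their convex hull. The last coordinate of $a_i'$ has absolute value at most $\alpha(1+\sigma)$ for link $p$, and at most $1+\sigma$ for every other unit. Hence $A(\pi)_{pp}\le(1+\sigma)^2(1+2\delta)\le2$, and
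\[
\|H\{A(\pi),Q\}\|=\max_{v\ne0}\frac{v^TQv}{v^TA(\pi)v}\ge\frac{Q_{pp}}{A(\pi)_{pp}}\ge\frac12 .
\]
Let $\pi'$ be the uniform design on the $p$ links. Then
\[
A(\pi')\succeq\frac{\alpha^2}pP-4\alpha\sigma I\succeq\frac{\alpha^2}{2p^3}I,\qquad\|H\{A(\pi'),Q\}\|\le\frac{4p^4}{\alpha^2}.
\]
The expression for $V_q$ in \eqref{eq:coord} lies between $p^{-1/q}\|H\|$ and $\|H\|$. The efficiency of $\pi$ is therefore at most
\[
\frac{V_q(\pi')}{V_q(\pi)}\le\frac{8p^{4+1/q}}{\alpha^2}=p^{-K}.
\]
Finally, enlarge $C$ so that $p^{-CB}\le\sigma/(2\alpha)$.
\end{proof}

\subsubsection{Proof of Corollary \ref{co:irls}}

\begin{proof}
Use the constants of the previous proof with $q=1$ and $\ell=1/2$. Keep only the spoke and link vectors, and do not whiten them. For perturbed vectors $a_i'$, the IRLS iterate is $z_i^t=w_i^ta_i'^TA(w^t)^{-1}c$. So the normalized weights follow Algorithm~\ref{alg:mult} with $L=c^T$ and $f_t(y)=y^{1/2}$.

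For this criterion, \eqref{eq:coord} holds with $Q=cc^T$. The initial state $u_j=1$, $k_j=\alpha^2/N$ satisfies the hypothesis of Lemma~\ref{lm:network}(b). Step 3 applies from time $0$ with $\mu=0$, and it shows in particular that $A(w^t)$ stays nonsingular. Step 4 then gives $V_L(\pi^t)\ge p^KV_L(\pi')$ for $t<B^{p-1}$.

Since $\|z^t\|_1=\sum_i\pi_i^td_i(\pi^t)^{1/2}$, the first inequality in \eqref{eq:chain} gives $\|z^t\|_1^2\ge V_L(\pi^{t+1})$. The second inequality, applied at $\pi'$, shows that the feasible vector $z_i=\pi_i'a_i'^TA(\pi')^{-1}c$ has $\|z\|_1^2\le V_L(\pi')$. The result follows.
\end{proof}

\subsection{Proofs of the efficiency guarantees}\label{sec:pupper}

\subsubsection{Proof of Lemma \ref{lm:GM}}

\begin{proof}
The vectors $z_i=w_iLM(w)^{-1}x_i$ satisfy $\sum_iz_ix_i^T=L$ and $\|z_i\|^2=w_i^2d_i(w)$. Put $S=LM(w')^{-1}$. By the Cauchy--Schwarz inequality,
\[
V_L(w')=\tr(SL^T)=\sum_iz_i^TSx_i\le\Big(\sum_i\frac{\|z_i\|^2}{w_i'}\Big)^{1/2}\Big(\sum_iw_i'\|Sx_i\|^2\Big)^{1/2}.
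\]
The last sum equals $V_L(w')$, which proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma \ref{lm:D}}

\begin{proof}
Put $\tilde d_i=d_i/\tr(M^{-q})$, so that $\sum_i\pi_i\tilde d_i(\pi)=1$. We first show that $\tilde d_i$ is log-convex in $\pi$.

For $v\ge0$, the reciprocal of $x_i^T(M+vI)^{-1}x_i$ equals $\min\{y^T(M+vI)y:x_i^Ty=1\}$, which is concave in $M$. Hence $x_i^T(M+vI)^{-1}x_i$ is log-convex. For $-1<q<0$, the matrix $M^{-q-1}$ is a positive multiple of $\int_0^\infty(M+vI)^{-1}v^{-q-1}\,dv$, and positive mixtures preserve log-convexity. So $d_i$ is log-convex for $-1<q\le0$. Since $\tr(M^{-q})$ is positive and concave, $\tilde d_i$ is log-convex too.

By Jensen's inequality, $\sum_j\pi_j\tilde d_j(\pi)^\lambda\le1$. Thus $\pi_i^{s+1}\ge\pi_i^s\tilde d_i(\pi^s)^\lambda$, and
\[
\log\tilde d_i(\bar\pi)\le\frac1t\sum_{s<t}\log\tilde d_i(\pi^s)\le\frac1{\lambda t}\log\frac{\pi_i^t}{\pi_i^0}\le\frac{\log n}{\lambda t}.
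\]
Finally, $1/V_q$ is concave and homogeneous of degree one, with partial derivatives $\tilde d_i/V_q$. Therefore $1/V_q(\pi')\le\max_i\tilde d_i(\bar\pi)/V_q(\bar\pi)$ for every design $\pi'$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:upper}}

\begin{proof}
Let $\psi^*$ be the supremum of $\psi$ over designs. If a matrix $S$ satisfies $\tr(SL^T)=1$, the Cauchy--Schwarz inequality gives $1\le V_L(\pi)\sum_i\pi_i\|Sx_i\|^2$ for every design $\pi$. Hence
\begin{equation}\label{eq:dual}
\psi^*\le\max_i\|Sx_i\|^2 .
\end{equation}
The matrix $S(w)=\psi(w)LM(w)^{-1}$ has $\tr\{S(w)L^T\}=1$ and $\|S(w)x_i\|^2=g_i(w)$.

By Lemma~\ref{lm:D}, $x_i^TM(w)^{-1}x_i\le2p$ for all $i$ whenever $w\ge w^0$. It follows that
\[
g_i(w^0)\le\psi(w^0)\,x_i^TM(w^0)^{-1}x_i\le2p\,\psi(w^0).
\]
So initially $\psi(\hat\pi)=\tau_-$ and $\psi^*\le\tau_+$. Also, $|w^0|=2$ and $w_i^0\ge1/n$.

Consider one execution of step 2. We show that each update raises $\psi$ by at least $\tau$ times the added weight. We use the fact that, if $V_L$ falls by at least $v\ge0$, then $\psi$ rises by at least $\psi^2v$.

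In update (M), let $\gamma_i=\max\{1,g_i/\tau\}$. By Lemma~\ref{lm:GM}, $V_L$ falls by at least $\sum_iw_id_i(1-1/\gamma_i)$. So $\psi$ rises by at least
\[
\sum_iw_ig_i(1-1/\gamma_i)=\tau\sum_iw_i(\gamma_i-1).
\]
In update (V), the Sherman--Morrison formula shows that $V_L$ falls by $d_i/(2p+x_i^TM^{-1}x_i)\ge d_i/(4p)$. So $\psi$ rises by at least $h^2\tau/(4p)=\tau p^{-1/3}$, which exceeds $\tau/(2p)$. Thus $\psi(w)\ge\tau(|w|-2)$ throughout.

Suppose that step 2 ends with $\psi(w)<(1-\varepsilon)\tau|w|$ after $T_0$ updates. Then $|w|<2/\varepsilon$ and $\psi(w)<2\tau/\varepsilon$. In particular, fewer than $2p^{1/3}/\varepsilon$ of the updates were of type (V). Let $m$ be the number of updates of type (M). By the definition of $T_0$,
\begin{equation}\label{eq:m}
m>p^{1/3}\varepsilon^{-1}\log(2n/\varepsilon).
\end{equation}

We claim that $\psi^*<(1+\varepsilon)^2\tau$. Suppose not, and apply \eqref{eq:dual} to the average of $S(w)$ over these $m$ updates. By the triangle inequality, there is an index $i$ for which the $m$ values $s=(g_i/\tau)^{1/2}$ have average at least $1+\varepsilon$. Each value lies in $[0,h]$, and on this interval $\log\max(1,s^2)\ge2(s-1)/h$. Therefore
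\[
\log\frac{2n}\varepsilon>\log\frac{w_i}{w_i^0}\ge\frac{2\varepsilon m}h=\frac{\varepsilon m}{p^{1/3}},
\]
which contradicts \eqref{eq:m}. This proves the claim.

The search thus maintains $\psi(\hat\pi)\ge(1-\varepsilon)\tau_-$ and $\psi^*\le(1+\varepsilon)^2\tau_+$. When it stops, the efficiency of $\hat\pi$ is at least $(1-\varepsilon)/(1+\varepsilon)^3\ge1-4\varepsilon$. The quantity $\log(\tau_+/\tau_-)$ starts at $\log(4p)$ and is halved by each execution of steps 2 and 3. There are therefore $O[\log\{\varepsilon^{-1}\log(4p)\}]$ executions, each with at most $T_0+1$ passes. Step 1 takes $O(\log n)$ passes. The bound follows.
\end{proof}

\end{document}
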